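# An alternating linearization bundle method for convex optimization with unbounded subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize over $\mathbb R^m$ the sum of a simple closed convex function and a convex function that is finite on the domain of the first. The second function is accessed through affine minorants whose errors are bounded but unknown. Under two local boundedness assumptions on subgradients, Kiwiel proved that his alternating linearization bundle method converges up to the oracle's error, with an optimality measure that vanishes along a subsequence. We give a variant, with a fixed prox center and weighted cuts, that needs neither assumption. If the objective is bounded below, the optimality measure is $O(k^{-1/2})$ after $k$ oracle calls, and this order cannot be improved uniformly in the dimension. No minimizer need exist, and the domain may be unbounded and have empty interior. For the original method, we replace both assumptions by one growth condition and show that it is sharp.

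**Key words:** nondifferentiable optimization, proximal bundle methods, inexact oracles, unbounded subgradients, Lagrangian relaxation

## 1 Introduction

We study the problem
$$\theta_*:=\inf\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\},\tag{1.1}$$
where $\sigma:\mathbb R^m\to(-\infty,\infty]$ is closed proper convex, and $\pi:\mathbb R^m\to(-\infty,\infty]$ is convex and finite on $C:=\operatorname{dom}\sigma$. A basic example is the dual of
$$f_*:=\inf\{f(y):y=Ax,\ x\in X\},\tag{1.2}$$
for which $\sigma=f^*$ and $\pi(u)=\sup_{x\in X}\langle -Ax,u\rangle$. Proximal subproblems for $\sigma$ are assumed to be solvable exactly. At a trial point $u^k\in C$, an oracle returns an affine minorant of $\pi$, with slope $g^k$, whose error at $u^k$ is at most an unknown number $\epsilon_\pi\ge0$.

The method of Kiwiel [12] combines inexact bundling [10] with alternating linearization [13]. It produces points $\hat u^k$, approximate values $\hat\theta_k$ of $\theta(\hat u^k)$, and affine minorants $\bar\theta_k$ of $\theta$. Its *optimality measure* is
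$$V_k:=\max\{|\nabla\bar\theta_k|,\ \hat\theta_k-\bar\theta_k(0)\},\quad\text{so that}\quad\hat\theta_k\le\theta(u)+V_k(1+|u|)\ \text{ for all }u.\tag{1.3}$$
The main result [12, Thm. 3.3] has two assumptions: the oracle's slopes, and the slopes of the aggregate linearizations of $\pi$, must be bounded whenever $\{u^k\}$ is bounded. Its conclusions are
$$\hat\theta_k\downarrow\hat\theta_\infty\le\theta_*,\qquad\theta_*\le\liminf_k\theta(\hat u^k)\le\limsup_k\theta(\hat u^k)\le\hat\theta_\infty+\epsilon_\pi,\tag{1.4}$$
and $\liminf_kV_k=0$ if $\theta_*>-\infty$.

The first assumption holds if $\pi$ is finite everywhere, but not for general problems (1.1). For instance, let $C=\{(x,y):y\ge x^4\}$ and $\pi(x,y)=x^2/y$, with $\pi(0,0)=0$. Then $\pi$ is subdifferentiable throughout $C$ and unbounded near the origin. Every oracle satisfies $\pi(u^k)\le\pi(u^1)+\epsilon_\pi+|g^k||u^k-u^1|$, so here no oracle has locally bounded slopes, whatever its accuracy.

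We improve [12, Thm. 3.3] in two ways.

* For a modified method, (1.4) holds with both assumptions removed. If $\theta_*>-\infty$, the whole sequence satisfies $V_k=O(k^{-1/2})$ (Theorem 3.4). The bound is explicit and does not contain the dimension. It involves the oracle only through $\epsilon_\pi$ and, logarithmically, its first answer. The method needs none of the constants in the bound.
* For the unmodified method, the second assumption is redundant, and the first can be weakened to $\sum_k(1+\max_{j\le k}|g^j|)^{-2}=\infty$ (Theorem 6.1). At every faster rate of growth that method can fail, even in the plane with an exact oracle (Example 6.2). Some modification is therefore necessary.

The modified method still alternates between a quadratic program, in which $\sigma$ is linearized, and proximal subproblems for $\sigma$, in which $\pi$ is linearized. Two cuts suffice. However, the prox center is fixed, and steep cuts are favored in the quadratic program. A bisection on the stepsize, with logarithmically many $\sigma$-subproblems and no oracle calls, replaces noise attenuation.

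As for related work, the asymptotic theory of inexact proximal bundle methods is unified in [19]. The complexity bounds in [9, 2, 15] and, most recently, [16] assume an exact oracle, a minimizer, and Lipschitz or Hölder-type conditions. Growth conditions on subgradients replace Lipschitz continuity in [14, 23]. Radial methods [20, 7] need no such conditions, but use exact evaluations and a known interior point. Closest to our rate are the accuracy certificates of [17, 22], extended to inexact oracles in [5]. They allow unbounded subgradients, but concern compact feasible sets with nonempty interior, described by separation oracles.

We borrow two ideas. One is to bound a weighted sum of subgradient norms by means of an inner ball; see [17] and [22, Lem. 2.5]. The other is to treat the slope and intercept of a cut as one vector and to shorten a convex combination of such vectors, as in von Neumann's algorithm [3, 4]; see also the conic lifting in [6]. Our work lies in making these ideas compatible with alternating linearization, unknown errors, and an unknown affine hull of $C$.

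Section 2 states the method and Sect. 3 analyzes it. Section 4 covers weaker oracles, including feasibility cuts. Section 5 treats primal recovery for (1.2), and Sect. 6 returns to the original method.

## 2 The weighted alternating linearization bundle method

At $u^k\in C$ the oracle returns an affine function $\pi_k$, with $g^k:=\nabla\pi_k$, such that
$$\pi_k\le\pi,\qquad\pi_k(u^k)\ge\pi(u^k)-\epsilon_\pi.\tag{2.1}$$
Let $\theta_u^k:=\sigma(u^k)+\pi_k(u^k)$. The *record value* $\hat\theta_k:=\min_{j\le k}\theta_u^j$ is attained at a *record point* $\hat u^k$, and
$$\theta(\hat u^k)-\epsilon_\pi\le\hat\theta_k\le\theta(\hat u^k).\tag{2.2}$$

The prox center is $c:=u^1$. The method maintains a linear subspace $L\subset\operatorname{aff}C-c$, which can only grow. Let $P$ be the orthogonal projector onto the current $L$, and write $x_\pm:=\max\{\pm x,0\}$. For an affine function $\ell$, put
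$$\|\ell\|:=\big(|P\nabla\ell|^2+\ell(c)^2\big)^{1/2},\qquad N_j(\ell):=\|\ell+\sigma(c)-\hat\theta_j\|,$$
$$w_k(\ell):=\big(|P\nabla\ell|^2+(\hat\theta_k-\ell(c))_+^2\big)^{1/2}.$$

The bundle consists of *weighted cuts* $(\ell,s)$. A weighted cut is *admissible* at iteration $k$ if it is a convex combination of pairs $(\ell',s')$ in which $\ell'\le\pi$ is affine and $0\le s'\le N_j(\ell')$ for some $j\le k$. Admissibility persists when $k$ or $L$ grows. Every affine minorant of $\pi$ is admissible with weight zero.

**Algorithm 2.1.**

**Step 0** (*Initiation*). Choose $c=u^1\in C$ with $p_\sigma^0\in\partial\sigma(c)$, a tolerance $\tau\ge0$, and a subspace $L\subset\operatorname{aff}C-c$, for example $\{0\}$. Call the oracle at $c$. Set $k:=1$, $\hat u^1:=c$, $\hat\theta_0:=\hat\theta_1:=\theta_u^1$, and
$$(\bar\pi_0,s_0):=(\pi_1,0),\qquad\bar\sigma_0:=\sigma(c)+\langle p_\sigma^0,\cdot-c\rangle,\qquad\rho_1:=1+2|g^1+p_\sigma^0|.$$

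**Step 1** (*Bundle selection*). Choose a finite set $B_k$ of admissible weighted cuts that contains
$$\big(\pi_k,N_k(\pi_k)\big)\quad\text{and}\quad\big(\bar\pi_{k-1},\max\{s_{k-1},N_{k-1}(\bar\pi_{k-1})\}\big).$$

**Step 2** (*Solving the $\pi$-subproblem*). Find
$$(\bar\pi_k,s_k)\in\operatorname{Argmin}\{w_k(\ell+\bar\sigma_{k-1})^2-\rho_ks:\ (\ell,s)\in\operatorname{conv}B_k\}.\tag{2.3}$$
Set $b_k:=\sqrt{\rho_k(s_k+\rho_k)}$, $\delta_k:=\rho_k/32$, $\mu_{\rm lo}:=0$ and $\mu:=\mu_{\rm up}:=b_k$.

**Step 3** (*Solving the $\sigma$-subproblem*). Compute
$$z:=\operatorname{argmin}\{\sigma+\bar\pi_k+\tfrac\mu2|\cdot-c|^2\},\qquad p:=\mu(c-z),\tag{2.4}$$
$$\bar\sigma:=\sigma(z)+\langle p-\nabla\bar\pi_k,\cdot-z\rangle,\qquad\bar\theta:=\bar\pi_k+\bar\sigma,\qquad\epsilon:=\hat\theta_k-\bar\theta(c).$$

**Step 4** (*Subspace test*). If $z-c\notin L$, replace $L$ by $L+\mathbb R(z-c)$ and return to Step 1.

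**Step 5** (*Stepsize test*). Go to Step 6 if
$$\epsilon_+^2-2\mu\epsilon+\mu^2\le\delta_k^2.\tag{2.5}$$
Otherwise set $\mu_{\rm lo}:=\mu$ if $\epsilon>\mu$, and $\mu_{\rm up}:=\mu$ if $\epsilon\le\mu$. Then set $\mu:=(\mu_{\rm lo}+\mu_{\rm up})/2$ and return to Step 3.

**Step 6** (*Stopping criterion*). Set $u^{k+1}:=z$, $\bar\sigma_k:=\bar\sigma$, $\bar\theta_k:=\bar\theta$ and $W_k:=(|p|^2+\epsilon_+^2)^{1/2}$. Stop if $W_k<\tau$.

**Step 7** (*Oracle call*). Obtain $\pi_{k+1}$. If $\theta_u^{k+1}<\hat\theta_k$, set $(\hat u^{k+1},\hat\theta_{k+1}):=(u^{k+1},\theta_u^{k+1})$. Otherwise keep the record.

**Step 8** (*Parameter updating*). Set
$$\rho_{k+1}:=\min\{\rho\ge\rho_k/2:\ \rho(s_k+\rho)\ge W_k^2\},\tag{2.6}$$
increase $k$ by one, and return to Step 1.

Problem (2.3) is a convex quadratic program. To interpret it, replace the function $x\mapsto x_+^2$ in $w_k^2$ by its tangent $2\mu x-\mu^2$. The result is the dual of
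$$\min_{u\in c+L}\ \bar\sigma_{k-1}(u)+\max_{(\ell,s)\in B_k}\Big\{\ell(u)+\frac{\rho_ks}{2\mu}\Big\}+\frac\mu2|u-c|^2.$$
This is the $\pi$-subproblem of [12] with stepsize $1/\mu$, restricted to $c+L$, with each cut raised in proportion to its weight. A very steep cut can thus no longer be neutralized by a tiny move.

Step 4 returns to Step 1 at most $\dim C$ times in the whole run. If $\operatorname{aff}C$ is known, one may start with $L=\operatorname{aff}C-c$ and omit this step.

**Lemma 2.2.** *Let $w:=w_k(\bar\pi_k+\bar\sigma_{k-1})$. The following hold after each execution of Step 3.*

(1) *We have $\bar\sigma\le\sigma$ and*
$$\hat\theta_k-\epsilon+\langle p,\cdot-c\rangle=\bar\theta\le\sigma+\bar\pi_k\le\theta,\tag{2.7}$$
*where the first inequality is an equality at $z$.*

(2) *If $z-c\in L$, then*
$$|p|^2+2\mu\epsilon-\mu^2\le w^2.\tag{2.8}$$

(3) *If Step 6 is reached, then $|\epsilon_+-\mu|\le\delta_k$, $W_k^2\le w^2+\delta_k^2$, and*
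$$V_k\le W_k\sqrt{1+|c|^2},\qquad\hat\theta_k\le\theta(u)+W_k\sqrt{1+|u-c|^2}\ \text{ for all }u.\tag{2.9}$$

*Proof.* (1) The optimality condition for (2.4) is $p-\nabla\bar\pi_k\in\partial\sigma(z)$. Also, $\bar\pi_k\le\pi$ by admissibility.

(2) By (1), the optimal value of (2.4) is $\hat\theta_k-\epsilon-|p|^2/(2\mu)$. Put $\ell:=\bar\pi_k+\bar\sigma_{k-1}\le\bar\pi_k+\sigma$. Since $z\in c+L$, this value is at least
$$\min_{c+L}\{\ell+\tfrac\mu2|\cdot-c|^2\}=\ell(c)-|P\nabla\ell|^2/(2\mu).$$
Hence $|p|^2+2\mu\epsilon\le|P\nabla\ell|^2+2\mu(\hat\theta_k-\ell(c))\le w^2+\mu^2$.

(3) The left side of (2.5) equals $(\epsilon_+-\mu)^2+2\mu\epsilon_-$, which gives the first claim. Adding (2.5) and (2.8) gives the second. For (2.9), apply the Cauchy–Schwarz inequality in (2.7). ∎

## 3 Convergence

We first show that Step 2 gains a fixed multiple of $\rho_k^2$, however steep the new cut is.

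**Lemma 3.1.** *After each execution of Step 2,*
$$w_k(\bar\pi_k+\bar\sigma_{k-1})^2\le\rho_k(s_k+\rho_k)-\tfrac9{64}\rho_k^2.\tag{3.1}$$

*Proof.* By (2.3), it suffices to find one element of $\operatorname{conv}B_k$ that satisfies (3.1) in place of $(\bar\pi_k,s_k)$. For $k=1$ take $(\pi_1,N_1(\pi_1))$, since $w_1(\pi_1+\bar\sigma_0)\le|g^1+p_\sigma^0|\le\rho_1/2$.

Let $k\ge2$, and let $p,\epsilon,\mu,W,\delta$ denote the final values at iteration $k-1$. Thus $p\in L$ and $u^k=c-p/\mu$. Put
$$\rho:=\rho_k,\qquad N:=N_k(\pi_k),\qquad s:=\max\{s_{k-1},N_{k-1}(\bar\pi_{k-1})\},\qquad D:=N+s+2\rho.$$
By (2.6),
$$W^2\le\rho(s+\rho)\le D^2/4,\qquad\delta\le\rho/16\le D.\tag{3.2}$$

Consider the affine function $e:=(\pi_k-\hat\theta_k)-(\bar\pi_{k-1}-\hat\theta_{k-1})$, and let $h:=P\nabla e$ and $\eta:=-e(c)$. The triangle inequality gives
$$|h|^2+\eta^2=\|e\|^2\le(N+s)^2\le D^2.$$
Since $\pi_k(u^k)+\bar\sigma_{k-1}(u^k)=\theta_u^k\ge\hat\theta_k$, we have
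$$-\eta-\langle h,p\rangle/\mu=e(u^k)\ge\hat\theta_{k-1}-\bar\theta_{k-1}(u^k)=\epsilon+|p|^2/\mu.$$
Multiply by $2\mu$ and use $|\epsilon_+-\mu|\le\delta$ to get
$$2\langle h,p\rangle+2\epsilon_+\eta\le-2|p|^2-2\mu\epsilon+2\delta D.$$
Next, $\epsilon_+^2-\mu^2\le2\epsilon_+(\epsilon_+-\mu)\le2W\delta\le\delta D$. So (2.5) yields
$$-2\mu\epsilon\le-2\epsilon_+^2+\delta^2+(\epsilon_+^2-\mu^2)\le-2\epsilon_+^2+2\delta D.$$
Combining the last two displays with (3.2), we obtain
$$2\langle h,p\rangle+2\epsilon_+\eta\le-2W^2+\rho D/4.\tag{3.3}$$

Let $\nu:=3\rho/(8D)\in(0,3/16]$ and $(\ell_\nu,s_\nu):=(1-\nu)(\bar\pi_{k-1},s)+\nu(\pi_k,N)$. The projected slope of $\ell_\nu+\bar\sigma_{k-1}$ is $p+\nu h$, and
$$\hat\theta_k-(\ell_\nu+\bar\sigma_{k-1})(c)=\epsilon+\nu\eta-(1-\nu)(\hat\theta_{k-1}-\hat\theta_k)\le\epsilon_++\nu\eta.$$
Therefore, by (3.3),
$$w_k(\ell_\nu+\bar\sigma_{k-1})^2\le|p+\nu h|^2+(\epsilon_++\nu\eta)^2\le(1-2\nu)W^2+\nu\rho D/4+\nu^2D^2.$$
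By (3.2),
$$(1-2\nu)W^2\le(1-2\nu)\rho(s+\rho)=\rho(s_\nu+\rho)-\nu\rho D.$$
The claim follows because $\frac34\nu\rho D-\nu^2D^2=\frac9{64}\rho^2$. ∎

Individual weights may be arbitrarily large, but we now show that the aggregate weight $s_k$ is controlled. For the analysis only, fix $a\in C$ and $r>0$ such that
$$\beta:=\sigma(a)+\sup\{\pi(u):u\in\operatorname{aff}C,\ |u-a|\le r\}<\infty.\tag{3.4}$$
Such a pair always exists, because $\operatorname{ri}C$ is nonempty and $\pi$ is continuous relative to it [21, Thms. 6.2 and 10.1]. Define
$$K:=1+\frac{1+|a-c|^2}{r},\qquad G_k:=\frac{(\beta-\hat\theta_k)_+}{r}+2\big(\theta(c)-\hat\theta_k\big).\tag{3.5}$$

**Lemma 3.2.** *Suppose that the first point $z$ computed after an execution of Step 2 lies in $c+L$. Then*
$$s_k+\rho_k\le2G_k+3K^2\rho_k.\tag{3.6}$$
*In particular, (3.6) holds whenever Step 5 or Step 6 is reached.*

*Proof.* Let $\ell\le\pi$ be affine. Since $a+L\subset\operatorname{aff}C$, (3.4) gives $\ell(a)+r|P\nabla\ell|\le\beta-\sigma(a)$. For $j\le k$ we have $\hat\theta_k\le\hat\theta_j\le\theta(c)$, and hence
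$$|\ell(c)+\sigma(c)-\hat\theta_j|\le[\pi(c)-\ell(c)]+[\theta(c)-\hat\theta_k].$$
Thus every $s\le N_j(\ell)$ satisfies
$$s\le\frac{\beta-(\sigma+\ell)(a)}r+[\theta(c)-(\sigma+\ell)(c)]+[\theta(c)-\hat\theta_k].\tag{3.7}$$
This inequality is affine in $(\ell,s)$. It therefore holds for all admissible weighted cuts, including $(\bar\pi_k,s_k)$.

At the first execution of Step 3 we have $\mu=b_k$, and $w\le b_k$ by Lemma 3.1. So (2.8) gives $\epsilon\le b_k-|p|^2/(2b_k)$. By (2.7), for every $u\in C$,
$$\hat\theta_k-(\sigma+\bar\pi_k)(u)\le\epsilon+|p||u-c|\le b_k\big(1+\tfrac12|u-c|^2\big).$$
Using this at $u=a$ and $u=c$ in (3.7), we get $s_k\le G_k+Kb_k$. Finally, $Kb_k\le\frac12(s_k+\rho_k)+\frac12K^2\rho_k$ and $K\ge1$, which gives (3.6). ∎

**Lemma 3.3.** *After each execution of Step 2, Step 3 is executed at most*
$$37+5\log_2(K^2+G_k/\rho_k)$$
*times before the method goes to Step 1 or Step 6. Consequently, every iteration is finite.*

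*Proof.* Write $b:=b_k$, $\delta:=\delta_k$ and $Q:=b+2(\theta(c)-\hat\theta_k)\ge\delta$. Suppose that Step 5 has rejected $n\ge1$ values of $\mu$. Each of them satisfies (2.8), where $w\le b$.

A rejected value with $\epsilon>\mu$ satisfies
$$\epsilon>\mu+\delta,\qquad|p|^2+\mu^2<b^2.\tag{3.8}$$
The first value $\mu=b$ is therefore not of this kind. Hence $\mu_{\rm up}$ is always a rejected value with $\epsilon\le\mu$, and
$$d:=\mu_{\rm up}-\mu_{\rm lo}=2^{1-n}b.$$
For a rejected value with $\epsilon\le\mu$, (2.7) gives $\epsilon_-\le\theta(c)-\hat\theta_k$, so $\delta^2<\mu^2+2\mu\epsilon_-\le\mu Q$. Thus $\mu_{\rm up}>\delta^2/Q$.

We claim that
$$d>\delta^5/(4Q^4).\tag{3.9}$$
This is clear if $\mu_{\rm lo}=0$. Otherwise $\mu_{\rm lo}$ is a positive integer multiple of $d$, so $\mu_{\rm lo}\ge\mu_{\rm up}/2>\delta^2/(2Q)$. Use unprimed symbols for the quantities at $\mu_{\rm lo}$ and primed symbols for those at $\mu_{\rm up}$. Lemma 2.2(1) gives $\bar\theta'(z)\le\bar\theta(z)$ and $\bar\theta(z')\le\bar\theta'(z')$, that is,
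$$\mu(\epsilon-\epsilon')\le\langle p,p'-p\rangle,\qquad\mu'(\epsilon'-\epsilon)\le\langle p',p-p'\rangle.$$
Their sum yields $|p-p'|^2\le d(\epsilon-\epsilon')$, so $\epsilon\ge\epsilon'$. Squaring the first inequality then gives $\epsilon-\epsilon'\le d|p|^2/\mu^2$. On the other hand, $\epsilon-\epsilon'>\mu+\delta-\mu'=\delta-d$. By (3.8),
$$\delta<d\,(\mu^2+|p|^2)/\mu^2\le4dQ^4/\delta^4,$$
which proves (3.9).

Since $b\le Q$, (3.9) gives $n+1<4+5\log_2(Q/\delta)$. By Lemma 3.2, $Q\le s_k+\rho_k+G_k\le3G_k+3K^2\rho_k$. Hence $Q/\delta\le96(K^2+G_k/\rho_k)$, and the stated bound follows. ∎

We can now prove the main result.

**Theorem 3.4.** *Apply Algorithm 2.1 to problem (1.1), with any oracle satisfying (2.1).*

(1) *If $\tau=0$, then (1.4) holds.*

(2) *Let $\tau=0$ and $\theta_*>-\infty$. With $a,r,\beta,K$ as in (3.4)–(3.5), put*
$$G:=\max\Big\{1,\ \frac{\beta-\theta_*+\epsilon_\pi}{r}+2\big(\theta(c)-\theta_*+\epsilon_\pi\big)\Big\},\qquad k_0:=\Big\lceil64K^2\ln\Big(1+\frac{2K^2\rho_1}{G}\Big)\Big\rceil.$$
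*Then for every $k>k_0$ and every $u$,*
$$W_k\le\frac{12G}{\sqrt{k-k_0}},\qquad V_k\le\frac{12G\sqrt{1+|c|^2}}{\sqrt{k-k_0}},\tag{3.10}$$
$$\theta(\hat u^k)\le\theta(u)+\epsilon_\pi+\frac{12G\sqrt{1+|u-c|^2}}{\sqrt{k-k_0}}.\tag{3.11}$$

(3) *Let $0<\tau\le1$ and $\theta_*>-\infty$. Then the method stops after at most $k_\tau:=k_0+\lceil144G^2/\tau^2\rceil$ oracle calls. It solves at most $k_\tau+\dim C$ problems (2.3), each followed by at most $52+10\log_2(K+G/\tau)$ problems (2.4).*

*Proof.* We begin with (2). By (2.2), $\hat\theta_k\ge\theta_*-\epsilon_\pi$. Also $\beta\ge\theta(a)\ge\theta_*$, so $G_k\le G$. Lemmas 2.2(3) and 3.1 give
$$W_k^2\le\rho_k(s_k+\rho_k)-\rho_k^2/8.\tag{3.12}$$
Let $\rho':=\rho_k-\rho_k^2/[8(s_k+2\rho_k)]\ge\rho_k/2$. Convexity of $\rho\mapsto\rho(s_k+\rho)$ and (3.12) show that $\rho'(s_k+\rho')\ge W_k^2$. Thus $\rho_{k+1}\le\rho'$. Since $s_k+2\rho_k\le2G+4K^2\rho_k$ by (3.6),
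$$\rho_{k+1}\le\rho_k-\frac{\rho_k^2}{16G+32K^2\rho_k}.\tag{3.13}$$

While $\rho_k>G/(2K^2)$, (3.13) gives $\rho_{k+1}\le(1-1/(64K^2))\rho_k$. As $\{\rho_k\}$ decreases, the choice of $k_0$ ensures that $\rho_k\le G/(2K^2)$ for all $k>k_0$. For these $k$, (3.13) gives $1/\rho_{k+1}\ge1/\rho_k+1/(32G)$. Since also $1/\rho_{k_0+1}\ge1/(32G)$, we get $\rho_k\le32G/(k-k_0)$. By (3.12) and (3.6),
$$W_k^2\le4G\rho_k\le128G^2/(k-k_0).\tag{3.14}$$
Together with (2.9) and (2.2), this proves (3.10) and (3.11).

(1) If $\hat\theta_\infty=-\infty$, then $\hat\theta_\infty\le\theta_*$ trivially. Otherwise $\{G_k\}$ is bounded. The derivation of (3.14) applies with any positive upper bound on $\{G_k\}$ in place of $G$. So $W_k\to0$, and (2.9) gives $\hat\theta_\infty\le\theta_*$. The rest of (1.4) follows from (2.2).

(3) The first two counts follow from (3.14) and the bound on the number of enlargements of $L$. If iteration $k\ge2$ is reached, then (3.12), (3.6) and $\rho_{k-1}\le2\rho_k$ give
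$$\tau^2\le W_{k-1}^2\le4G\rho_k+12K^2\rho_k^2.$$
Hence $1/\rho_k\le\max\{8G/\tau^2,5K/\tau\}$. This also holds for $k=1$, since $\rho_1\ge1$. Therefore $K^2+G_k/\rho_k\le8(K+G/\tau)^2$, and Lemma 3.3 gives the last count. ∎

**Remark 3.5.** The order $k^{-1/2}$ cannot be improved uniformly in $m$, by the classical argument of [18]. Fix $k$, let $m=2k$ and $\sigma=0$, and consider any deterministic method started at $u^1=0$. When it asks for $u^j$, choose a unit vector $e_j$ orthogonal to $u^1,\dots,u^j$ and $e_1,\dots,e_{j-1}$. Let
$$\pi(u):=\max\{\langle e_1,u\rangle,\dots,\langle e_k,u\rangle,-k^{-1/2}\}.$$
Then $\pi(u^j)=\max_{i\le j}\langle e_i,u^j\rangle\ge0$, so an exact answer at $u^j$ needs only $e_1,\dots,e_j$. However, $\theta_*=-k^{-1/2}$ is attained at the unit vector $-k^{-1/2}\sum_ie_i$. By (1.3), every affine minorant of $\theta$ has $V_k\ge1/(2\sqrt k)$. With $a=0$ and $r=1$, these instances have $K=2$, $G\le4$ and $\rho_1=3$.

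## 4 Modifications

The proofs above used finiteness of $\pi$ on $C$ only to obtain (3.4) and $\theta(c)<\infty$. After initiation, they used the oracle and Step 7 only through (2.2) and the relations
$$\pi_k\le\pi,\qquad\hat\theta_k\le\min\{\hat\theta_{k-1},\theta_u^k\}.\tag{4.1}$$
This permits two extensions.

### 4.1 Partially inexact oracles and feasibility cuts

As with the partially inexact oracles of [11], we may require accuracy only when a target value is reached.

**Corollary 4.1.** *Allow $\pi$ to take the value $+\infty$ on $C$. Assume that (3.4) holds for some $a\in C$ and $r>0$, that $\theta(c)<\infty$, and that the first oracle answer satisfies (2.1). For $k\ge2$, let the oracle return any affine $\pi_k\le\pi$ with*
$$\pi_k(u^k)\ge\min\{\pi(u^k)-\epsilon_\pi,\ \hat\theta_{k-1}-\sigma(u^k)\}.\tag{4.2}$$
*Then the conclusions of Theorem 3.4 hold.*

*Proof.* If the record changes, then $\pi_k(u^k)<\hat\theta_{k-1}-\sigma(u^k)$, so (4.2) implies (2.1). Thus (2.2) and (4.1) remain valid. ∎

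For example, suppose that at $u^k\notin\operatorname{dom}\pi$ one finds a feasibility cut, that is, an affine $h$ with $h\le0$ on $\operatorname{dom}\pi$ and $h(u^k)>0$. Then $\pi_k:=\pi_1+\lambda h$ satisfies (4.2) for all large $\lambda$. The size of $\lambda$ does not affect our bounds.

### 4.2 Additional trial points

Step 7 may also call the oracle (2.1) at other points of $C$ and use the answers to lower the record. The resulting cuts may enter the bundle. This preserves (2.2) and (4.1), so Theorem 3.4 holds with iterations counted in place of oracle calls. In particular, the method of [12], with its moving centers, can be run alongside Algorithm 2.1 at the cost of one more oracle call per iteration.

## 5 Lagrangian relaxation

Consider (1.2) with $f$ closed proper convex and $X$ nonempty and convex, possibly unbounded. Assume that $\pi$ is finite on $C=\operatorname{dom}f^*$, and that the oracle (2.1) returns $\pi_k=\langle-Ax^k,\cdot\rangle$ with $x^k\in X$. Let the bundles contain only convex combinations of these cuts. Then $\bar\pi_k=\langle-A\hat x^k,\cdot\rangle$, where $\hat x^k\in X$ is the corresponding combination of the points $x^j$. Following [12, Sect. 5], put $\hat y^k:=\nabla\bar\sigma_k$.

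**Theorem 5.1.** *In this setting, let $\tau=0$ and $f_*<\infty$. Then $\theta_*>-\infty$, and for all $k>k_0$,*
$$\max\{|\hat y^k-A\hat x^k|,\ f(\hat y^k)-f_*-\epsilon_\pi\}\le\frac{12G\sqrt{1+|c|^2}}{\sqrt{k-k_0}}.$$
*If $X$ is compact, the distance from $(\hat x^k,\hat y^k)$ to the set*
$$\{(x,y):x\in X,\ y=Ax,\ f(y)\le f_*+\epsilon_\pi\}$$
*tends to zero.*

*Proof.* Weak duality gives $\theta_*\ge-f_*>-\infty$. Since $\hat y^k\in\partial f^*(u^{k+1})$, we have $\bar\sigma_k=\langle\hat y^k,\cdot\rangle-f(\hat y^k)$ by [21, Thm. 23.5]. Hence
$$V_k=\max\{|\hat y^k-A\hat x^k|,\ \hat\theta_k+f(\hat y^k)\}.$$
The estimate follows from $\hat\theta_k\ge-f_*-\epsilon_\pi$ and (3.10). If $X$ is compact, the sequence $(\hat x^k,\hat y^k)$ is bounded. Its cluster points lie in the stated set because $f$ is closed. ∎

No constraint qualification or dual solution is needed. By comparison, [12, Thm. 5.2] assumes that $X$ is compact and gives convergence along a subsequence, without a rate.

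## 6 A sharp growth condition for the original method

In this section the notation refers to [12, Alg. 2.1], which we recall. It has parameters $\kappa\in(0,1)$ and $t_{\min}>0$, a prox center $\hat u^k$ with oracle value $\hat\theta_k$, and a stepsize $t_k\ge t_{\min}$. It starts with $\hat u^1$, $\bar\pi_0$ and $\bar\sigma_0$ as in our Step 0. Put $q_k:=|\cdot-\hat u^k|^2/(2t_k)$. For a finite convex model with $\max\{\bar\pi_{k-1},\pi_k\}\le\check\pi_k\le\pi$, it computes
$$\check u^{k+1}:=\operatorname{argmin}\{\bar\sigma_{k-1}+\check\pi_k+q_k\},\qquad u^{k+1}:=\operatorname{argmin}\{\sigma+\bar\pi_k+q_k\}.\tag{6.1}$$
Here $\bar\pi_k$ is the linearization of $\check\pi_k$ at $\check u^{k+1}$ with slope
$$p_\pi^k:=(\hat u^k-\check u^{k+1})/t_k-\nabla\bar\sigma_{k-1}.$$
Likewise, $\bar\sigma_k$ is the linearization of $\sigma$ at $u^{k+1}$ for which $\bar\theta_k:=\bar\pi_k+\bar\sigma_k$ has slope $p^k:=(\hat u^k-u^{k+1})/t_k$. Let
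$$\epsilon_k:=\hat\theta_k-\bar\theta_k(\hat u^k)\ge-\epsilon_\pi,\qquad v_k:=\hat\theta_k-\bar\theta_k(u^{k+1})=\epsilon_k+t_k|p^k|^2.$$

The method stops if $p^k=0$ and $\epsilon_k\le0$. If $v_k<-\epsilon_k$, it performs *noise attenuation*: it multiplies $t_k$ by 10, repeats (6.1), and forbids decreases of the stepsize until the next descent step. Otherwise
$$v_k\ge\max\{|\epsilon_k|,\ t_k|p^k|^2/2\},\tag{6.2}$$
and the oracle is called. If $\theta_u^{k+1}\le\hat\theta_k-\kappa v_k$, a *descent step* moves the center to $u^{k+1}$. Otherwise a *null step* keeps the center and does not increase the stepsize.

We evaluate $V_k=\max\{|p^k|,\epsilon_k+\langle p^k,\hat u^k\rangle\}$ after every solution of (6.1), including those that trigger attenuation.

**Theorem 6.1.** *Suppose that the method of [12], with an oracle satisfying (2.1), does not stop. Put $M_k:=1+\max_{j\le k}|g^j|$, and assume that*
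$$\sum_kM_k^{-2}=\infty\quad\text{if $\{u^k\}$ is an infinite bounded sequence.}\tag{6.3}$$
*Then (1.4) holds, and $\liminf V_k=0$ if $\theta_*>-\infty$.*

*Proof.* Relation (2.2) holds for this method too. By (1.3) and (2.2), it suffices to show that $\liminf V_k=0$ when $\hat\theta_\infty>-\infty$. There are three cases. The first two follow the standard arguments of [10].

*Case 1: infinitely many descent steps occur.* Along them $v_k\to0$, so $\epsilon_k$, $t_k|p^k|^2$ and $p^k$ tend to zero by (6.2). Suppose that $\langle p^k,\hat u^k\rangle\ge\alpha>0$ at all late descent steps. Then at all sufficiently late ones,
$$|\hat u^{k+1}|^2-|\hat u^k|^2=t_k\big(t_k|p^k|^2-2\langle p^k,\hat u^k\rangle\big)\le-t_{\min}\alpha,$$
which is impossible. Hence $\liminf V_k=0$.

*Case 2: the center is eventually fixed and attenuation occurs infinitely often.* The stepsize then tends to infinity. At each attenuation, $t_k|p^k|^2/2<-\epsilon_k\le\epsilon_\pi$. So $V_k\to0$ along the attenuations.

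*Case 3: eventually there are only null steps and no attenuation.* For large $k$ we have $\hat u^k=\hat u$, and $t_k$ is nonincreasing in some interval $[t_{\min},\bar t]$. Let $\phi_k$ be the optimal value of the second problem in (6.1). Then
$$\bar\theta_k+q_k=\phi_k+|\cdot-u^{k+1}|^2/(2t_k).\tag{6.4}$$
For each $\nu\in[0,1]$, the objective of the next $\pi$-subproblem is at least the function (6.4) plus $\nu(\pi_{k+1}-\bar\pi_k)$. The optimal value of that subproblem is unchanged when $\check\pi_{k+1}$ is replaced by $\bar\pi_{k+1}$. It is therefore at most $\phi_{k+1}$, because $\bar\sigma_k\le\sigma$. Moreover, the null step gives $(\pi_{k+1}-\bar\pi_k)(u^{k+1})>(1-\kappa)v_k$. It follows that
$$\phi_{k+1}-\phi_k\ge|\check u^{k+2}-u^{k+1}|^2/(2\bar t),\tag{6.5}$$
$$\phi_{k+1}-\phi_k\ge\nu(1-\kappa)v_k-\tfrac12\bar t\nu^2|g^{k+1}-p_\pi^k|^2\qquad(0\le\nu\le1).\tag{6.6}$$

Evaluating (6.4) at $\hat u$ gives $\phi_k+|\hat u-u^{k+1}|^2/(2t_k)\le\theta(\hat u)$. So the increments of $\phi_k$ are summable and $\{u^k\}$ is bounded. By (6.5) and the monotonicity of $t_k$, the differences
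$$p_\pi^{k+1}-p_\pi^k=\frac{u^{k+1}-\check u^{k+2}}{t_{k+1}}+\Big(\frac1{t_{k+1}}-\frac1{t_k}\Big)(\hat u-u^{k+1})$$
are square summable. The Cauchy–Schwarz inequality gives $|p_\pi^k|^2=O(k)$, a device familiar from the analysis of Dykstra's algorithm [1].

Suppose that $\liminf v_k>0$, and put $d_k:=1/(M_{k+1}^2+k)$. Taking $\nu=\lambda d_k$ in (6.6), with a small fixed $\lambda>0$, shows that $\sum d_k<\infty$. Since $d_k$ decreases, $kd_k\to0$. Hence $k\le M_{k+1}^2$ for large $k$, and so $\sum M_k^{-2}<\infty$, contrary to (6.3). Thus $\liminf v_k=0$, and (6.2) gives $\liminf V_k=0$. ∎

Condition (6.3) allows, for instance, $|g^k|=O(\sqrt{k\ln k})$. The next example shows that it is sharp.

**Example 6.2.** Let $\Gamma_k\ge1$ for $k\ge2$, and consider either of two cases:

(a) $C=\mathbb R\times\{0\}$ and $\sum_k\Gamma_k^{-2}\le1/6$;

(b) $C=\mathbb R\times[0,\infty)$ and $\sum_k\Gamma_k^{-1}\le1/6$.

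Let $\sigma$ be the indicator function of $C$. Let $\pi(x,y)=|x|+y$ on $C$ and $\pi=+\infty$ elsewhere, so that $\theta_*=0$. Run the method of [12] with any $\kappa$ and
$$u^1=(1,0),\quad g^1=(1,1),\quad p_\sigma^0=0,\quad t_k\equiv4,\quad\check\pi_k=\max\{\bar\pi_{k-1},\pi_k\}.$$
Write $p_\pi^k=(\xi_k,\zeta_k)$. At $u^{k+1}$, let the oracle return the linear function with slope $(-1,-\Gamma_{k+1})$ if $\zeta_k\ge0$, and with slope $(-1,\Gamma_{k+1})$ otherwise.

We show by induction that the center remains $u^1$, that $\xi_k\in[1/2,1]$, and that $\zeta_k\ge3/4$ in case (b). Initially $p_\pi^1=(1,1)$. Assume the claims up to $k$. Projecting $u^1-4p_\pi^k$ onto $C$ gives $u^{k+1}=(1-4\xi_k,0)$. The first coordinate is negative, so the oracle's answer is a minorant of $\pi$ that is exact at $u^{k+1}$. Further,
$$\bar\theta_k(x,y)=\xi_kx,\qquad\epsilon_k=1-\xi_k\ge0,\qquad v_k>0,\qquad\theta(u^{k+1})=4\xi_k-1\ge1.$$
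Thus there is neither termination nor attenuation, and a null step occurs.

By (6.4) and duality for the two-cut subproblem, $p_\pi^{k+1}=p_\pi^k+\nu(g^{k+1}-p_\pi^k)$, where $\nu$ maximizes
$$\nu(1+\xi_k)(4\xi_k-1)-2\nu^2|g^{k+1}-p_\pi^k|^2$$
over $[0,1]$. Hence $\nu\le3/(2|g^{k+1}-p_\pi^k|^2)$. Since $|g^{k+1}-p_\pi^k|\ge\Gamma_{k+1}$,
$$0\le\xi_k-\xi_{k+1}\le3\Gamma_{k+1}^{-2},\qquad|\zeta_{k+1}-\zeta_k|\le\tfrac32\Gamma_{k+1}^{-1}.$$
Summing these bounds completes the induction. Therefore $\hat\theta_k=\theta(\hat u^k)=1>\theta_*$ for all $k$, although $\epsilon_\pi=0$.

Now let $\bar M_k$ be any positive nondecreasing sequence with $\sum\bar M_k^{-2}<\infty$. Case (a), with $\Gamma_k$ a large multiple of $\bar M_k$, gives a run with $M_k=O(\bar M_k)$ for which (1.4) fails. Case (b) shows that the original method can also fail when $C$ has nonempty interior. In both cases the large slopes come from normal vectors to $C$, which may be added to any subgradient at a boundary point (see, e.g., [8]). Theorem 3.4 applies to both problems with every oracle satisfying (2.1).
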